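# Tight Bounds for Bayesian Network Structure Learning via Parameterized Local Search with Inversions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Network Structure Learning (BNSL) asks for a DAG whose parent sets have maximum total score. In ordering-based local search, one looks for the best DAG that has a topological ordering within $r$ inversions of a given ordering. Grüttemeier, Komusiewicz, and Morawietz solved this problem by a randomized algorithm in $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$ time and asked whether the logarithm can be removed. We give a deterministic algorithm with running time $e^{\pi\sqrt{2r/3}}\cdot\mathrm{poly}(|I|)\le 13.002^{\sqrt r}\cdot\mathrm{poly}(|I|)$. It covers the same weight constraints, the inversion-window distance, and a still larger neighborhood. A second algorithm uses $38^{\sqrt r}\cdot\mathrm{poly}(|I|)$ time and polynomial space.

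We also prove matching lower bounds. The base $e^{\pi\sqrt{2/3}}$ is unconditionally optimal for algorithms that access the scores by asking for best parent sets. For explicitly listed scores, any smaller base would give one constant $\varepsilon>0$ such that Max-$q$-SAT on $m$ variables is solvable in $O^*((2-\varepsilon)^m)$ time for every $q$.

## 1 Introduction

A Bayesian network describes the dependencies among random variables by a directed acyclic graph (DAG). In the score-based approach to learning this graph, every variable comes with a list of scored parent sets. One must select a set from each list so that the resulting graph is acyclic and the total score is maximum. This problem, Bayesian Network Structure Learning (BNSL), is NP-hard [3]. Dynamic programming over subsets solves it in $2^n\cdot\mathrm{poly}(|I|)$ time for an instance $I$ with $n$ variables [21].

Large instances are usually attacked by local search. The best DAG for a fixed ordering of the variables is easy to find, so the search can be carried out on orderings [22]. Grüttemeier, Komusiewicz, and Morawietz [12] studied this approach with the search radius $r$ as a parameter. They proved W[1]-hardness for insertions and for arbitrary swaps. Their main theorem concerns *inversions*, that is, exchanges of two adjacent variables. It states that the best DAG within $r$ inversions can be found with constant probability in $2^{O(\sqrt r\log r)}\cdot\mathrm{poly}(|I|)$ time, even under an additive weight constraint on the parent sets. They obtained the same bound for the inversion-window distance, which allows $r$ inversions in each of arbitrarily many disjoint windows. For both distances, they asked whether $2^{O(\sqrt r)}\cdot\mathrm{poly}(|I|)$ time is possible. We are not aware of a later improvement of their bounds.

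Their algorithm adapts a color-coding technique developed for Feedback Arc Set in Tournaments [1, 9]. For that problem, the logarithm in the exponent was removed by Feige [7], by Karpinski and Schudy [16], and by Fomin and Pilipczuk [10]. The last paper is technically closest to ours: it bounds the number of small cuts of a transitive tournament by partition numbers, and we use this bound. Dynamic programming over a restricted family of prefix sets has also been used for orderings in which every element moves by at most $r$ positions, where it gives a factor of $4^r$ [2].

**Our Results.** Throughout, let
$$c:=\pi\sqrt{2/3},\qquad\text{so that}\qquad 13<e^c<13.002 .$$
We answer the question of [12] for both distances with a deterministic algorithm that runs in $e^{c\sqrt r}\cdot\mathrm{poly}(|I|)$ time (Theorem 4). For fixed radius and weight bound, it performs a linear number of arithmetic operations. It can also search the larger neighborhood in which we only bound the number of inverted pairs across each single cut of the ordering. We then show that, for the two distances, $2^{O(\sqrt r)}\cdot\mathrm{poly}(|I|)$ time is possible in polynomial space (Theorem 5).

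Afterwards, we show that the constant $c$ is not an artifact of the method.

- Every algorithm that accesses the scores by asking for best parent sets needs $\Omega(e^{c\sqrt r}/r)$ queries (Theorem 6). This bound uses no hypothesis.
- For explicitly listed scores, a base below $e^c$ would improve on exhaustive search for Max-$q$-SAT by an exponential factor that does not deteriorate with $q$. It would do the same for CNF-SAT with almost quadratically many clauses of unbounded width (Theorem 9).
- The order $\sqrt r$ of the exponent is optimal unless FPT = W[1] (Theorem 10).

Harviainen, Rychkova, and Koivisto [15] derived the optimality of the base 2 for BNSL from the Strong Exponential Time Hypothesis. Recent preprints refute even the Exponential Time Hypothesis [4, 19], so we use neither hypothesis. See [17, 18] for assumptions that remain available. To the best of our knowledge, the algorithms in the conclusion of Theorem 9 do not follow from these preprints or from the new hyperclique algorithms [8]. None of our proofs depends on these recent works.

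## 2 Preliminaries

**Notation.** We write $[i,j]:=\{i,\dots,j\}$, and $\log$ is the binary logarithm. A *partition* of an integer $j\ge0$ is a multiset of positive integers, called parts, with sum $j$. Let $p(j)$ be the number of partitions of $j$, where $p(0)=1$. Hardy and Ramanujan [14] proved that
$$p(j)=(1+o(1))\,\frac{e^{c\sqrt j}}{4\sqrt3\,j}\qquad(j\to\infty).\tag{1}$$

**Orderings.** Let $\tau$ be the given ordering of a vertex set $N$. Unless stated otherwise, we name the vertices so that $N=[1,n]$ and $\tau=(1,\dots,n)$. Let $\sigma$ be another ordering. Its *prefix sets* are $S_i:=\{\sigma(1),\dots,\sigma(i)\}$ for $i\in[0,n]$. A pair $u<v$ is *inverted* if $v$ precedes $u$ in $\sigma$. The inversions distance $\mathrm{Inv}(\tau,\sigma)$ is the least number of inversions that turn $\tau$ into $\sigma$. It is well known to equal the number of inverted pairs.

Cut $\sigma$ after every position $i$ with $S_i=[1,i]$, and call the resulting pieces the *windows* of $\sigma$. Every inverted pair lies within one window. The inversion-window distance $\mathrm{InvWin}(\tau,\sigma)$ is the maximum number of inverted pairs in a window. This agrees with the definition in [12], which minimizes over all divisions into separately rearranged intervals. Indeed, such a division can cut only where $S_i=[1,i]$, and additional cuts never increase the maximum.

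**Parameterized Complexity.** FPT is the class of problems solvable in $f(r)\cdot\mathrm{poly}(|I|)$ time, where $r$ is the parameter and $f$ is computable. Clique, parameterized by the clique size, belongs to FPT if and only if FPT = W[1] [6].

## 3 Local Search with Multiscores

We work in the model of [12]. Every vertex $v$ has a list $\mathcal F(v)$ of *multiscores* $(P,s,\omega)$. Here $P\subseteq N\setminus\{v\}$ is a parent set, $s\in\mathbb N_0$ is a score, and $\omega\in\mathbb N_0$ is a weight. Each list contains a triple with $P=\emptyset$ and $\omega=0$.

A *selection* picks one triple from every list. Its score and its weight are the sums over the picked triples. It *respects* an ordering $\sigma$ if every vertex comes after all of its selected parents. In that case, the selected parent sets form a DAG with topological ordering $\sigma$.

> **$d$-Local W-BNSL**
> **Input:** Vertices $N$, multiscores $\mathcal F$, an ordering $\tau$, and $t,k,r\in\mathbb N_0$.
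> **Question:** Does some selection of weight at most $k$ and score at least $t$ respect an ordering $\sigma$ with $d(\tau,\sigma)\le r$?

A *solution* is a selection of maximum score subject to the conditions on weight and ordering. As in [12], $|I|$ is the total size of the lists, and $k\le\mathrm{poly}(|I|)$. Plain BNSL scores correspond to the case where $k$ and all weights are zero.

Besides Inv and InvWin, we consider a third choice of $d$. It is not symmetric, which does not matter for the problem definition.

**Definition 1.** The *crossing number* of $S\subseteq[1,n]$ is
$$\mathrm{cr}(S):=|\{(u,v): u<v,\ u\notin S,\ v\in S\}|.$$
The *load* of an ordering $\sigma$ with prefix sets $S_0,\dots,S_n$ is $\mathrm{Load}(\tau,\sigma):=\max_i \mathrm{cr}(S_i)$.

Note that $\mathrm{cr}(S)=0$ if and only if $S=[1,|S|]$.

**Lemma 2.** $\mathrm{Load}(\tau,\sigma)\le\mathrm{InvWin}(\tau,\sigma)\le\mathrm{Inv}(\tau,\sigma)$.

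*Proof.* Every pair counted by $\mathrm{cr}(S_i)$ is inverted. It has one vertex among the first $i$ positions and the other one later. Hence all these pairs lie in the window containing position $i$, which gives the first inequality. The second is immediate. ∎

The first gap can be large. For even $n\ge6$, the ordering $(2,4,1,6,3,\dots,n,n-3,n-1)$ has load 3, but it is a single window with $n-1$ inverted pairs.

All three measures are at most $\binom n2$, so our algorithms may assume that $r\le\binom n2$.

## 4 Faster Local Search for Inversions and Inversion-Window Distances

By Lemma 2, all prefix sets of the orderings we search have crossing number at most $r$. We first count such sets. The correspondence with partitions is the one used by Fomin and Pilipczuk [10], and the estimate in (b) is classical. We include the short proofs.

**Lemma 3.** Let $i\in[0,n]$.

(a) The $i$-element subsets of $[1,n]$ with crossing number $j$ are in bijection with the partitions of $j$ into at most $i$ parts of size at most $n-i$.

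(b) At most $e^{c\sqrt r}$ of the $i$-element subsets have crossing number at most $r$.

(c) If $|S|=i$ and $\mathrm{cr}(S)\le r$, then $[1,i-r]\subseteq S\subseteq[1,i+r]$.

*Proof.* (a) Let $S=\{a_1<\dots<a_i\}$. Exactly $a_x-x$ non-members of $S$ are smaller than $a_x$, so $\mathrm{cr}(S)=\sum_x(a_x-x)$. The numbers $a_x-x$ form a nondecreasing sequence of length $i$ in $[0,n-i]$, and every such sequence arises from exactly one set. Its nonzero entries are the parts.

(b) The case $r=0$ is clear. For $r\ge1$ and $\theta>0$, Euler's product formula gives
$$\sum_{j\le r}p(j)\le e^{\theta r}\prod_{j\ge1}\frac1{1-e^{-\theta j}}
=\exp\Big(\theta r+\sum_{x\ge1}\frac1{x(e^{\theta x}-1)}\Big)\le\exp\Big(\theta r+\frac{\pi^2}{6\theta}\Big).$$
For $\theta=\pi/\sqrt{6r}$, the right-hand side is $e^{c\sqrt r}$.

(c) We have $a_i-i\le r$, which gives the second inclusion. If $u\notin S$, then at least $i-u+1$ members of $S$ exceed $u$. Thus $u\ge i-r+1$. ∎

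**Theorem 4.** For $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Load}\}$, a solution of $d$-Local W-BNSL can be computed deterministically with
$$O\big(e^{c\sqrt r}\,(r+1)^2\,(k+1)\,|I|\big)$$
arithmetic operations, and hence in $e^{c\sqrt r}\cdot\mathrm{poly}(|I|)$ time.

*Proof.* *Intuition.* We build the ordering from left to right. The set of vertices placed so far determines which parent sets the next vertex may use and how many inverted pairs it creates. By Lemma 3, only few such sets can occur.

*Algorithm.* For $v\notin S$, let $\mathrm{inc}(S,v):=|\{u\in S:u>v\}|$. We define an acyclic digraph with arc lengths. Its nodes are the triples $(S,r',k')$ with $\mathrm{cr}(S)\le r$, $r'\in[0,r]$, and $k'\in[0,k]$.

Consider a node $(S,r',k')$, a vertex $v\notin S$ with $\mathrm{cr}(S\cup\{v\})\le r$, and a triple $(P,s,\omega)\in\mathcal F(v)$ with $P\subseteq S$ and $k'+\omega\le k$. If $d\neq\mathrm{Load}$, we also require that $r'+\mathrm{inc}(S,v)\le r$. For each such choice, there is an arc of length $s$ from $(S,r',k')$ to $(S\cup\{v\},r'',k'+\omega)$, where
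$$r'':=\begin{cases}0&\text{if }d=\mathrm{Load},\\ 0&\text{if }d=\mathrm{InvWin}\text{ and }\mathrm{cr}(S\cup\{v\})=0,\\ r'+\mathrm{inc}(S,v)&\text{otherwise.}\end{cases}$$
The algorithm computes a longest path from $(\emptyset,0,0)$ to a node with first component $N$. It returns the triples used on this path.

*Correctness.* Such a path specifies an ordering $\sigma$ of load at most $r$ and a selection of weight at most $k$ that respects $\sigma$. The length of the path is the score of the selection.

The terms $\mathrm{inc}(S,v)$ count every inverted pair exactly once, namely when its later vertex is placed. For $d=\mathrm{Inv}$, the second component therefore counts all inverted pairs among the placed vertices. For $d=\mathrm{InvWin}$, it is reset precisely at the ends of windows, so it counts the inverted pairs of the current window. The bound $r$ is tested before each reset. In all three cases, $d(\tau,\sigma)\le r$.

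Conversely, let a selection of weight at most $k$ respect an ordering $\sigma$ with $d(\tau,\sigma)\le r$. By Lemma 2, all prefix sets of $\sigma$ have crossing number at most $r$. By the previous paragraph, the counter passes all tests. Hence $\sigma$ and the selection define a path whose length is the score of the selection.

*Running Time.* We generate the reachable sets $S$ in order of their size $i$. With each set, we store the $(r+1)(k+1)$ longest-path values of its nodes, together with traceback pointers. By Lemma 3(c), $S$ is determined by $i$ and by its characteristic vector on $[i-r+1,i+r]$. We keep these vectors in one trie for each $i$. Membership in $S$ can be tested in constant time.

By Lemma 3(c), applied to $S$ and to $S\cup\{v\}$, only vertices $v\in[i-r+1,i+r+1]$ can be appended to $S$. One scan of this interval yields $\mathrm{cr}(S\cup\{v\})$ and $\mathrm{inc}(S,v)$, and the trie access takes $O(r+1)$ steps. Thus all arcs for the pair $(S,v)$ are processed with $O((r+1)(k+1)|I_v|)$ operations, where $|I_v|$ is the size of the list $\mathcal F(v)$.

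A fixed vertex $v$ is tried for at most $2r+1$ values of $i$. By Lemma 3(b), it is therefore tried with at most $(2r+1)e^{c\sqrt r}$ sets. Summing over $v$ gives the claimed bound. ∎

## 5 Local Search in Polynomial Space

The algorithm above, like that of [12], stores a table of superpolynomial size. This can be avoided at the price of a factor $\sqrt2$ in the exponent. We use divide and conquer over subsets, as in [13, 20], but we balance the number of inverted pairs in the two halves instead of the number of vertices.

**Theorem 5.** For $d\in\{\mathrm{Inv},\mathrm{InvWin}\}$, a solution of $d$-Local W-BNSL can be computed deterministically in $38^{\sqrt r}\cdot\mathrm{poly}(|I|)$ time and polynomial space.

*Proof.* *Notation.* For disjoint sets $Z,W\subseteq N$, let $B_{Z,W}(r',k')$ be the maximum total score of the vertices of $W$ under the following conditions:

- $W$ is ordered with at most $r'$ inverted pairs,
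- the triples picked for $W$ have total weight at most $k'$, and
- each vertex takes its parents from $Z$ and from its predecessors in $W$.

With every value we store an ordering and triples that attain it.

*Reduction to short windows.* A window with $\mu$ vertices has at least $\mu-1$ inverted pairs. Indeed, a shortest sequence of inversions producing it must act on each of its $\mu-1$ inner gaps, since otherwise the window would have been cut there. Hence all relevant windows have at most $r+1$ vertices.

Suppose that $B_{[1,i-1],[i,j]}$ is known for all intervals $[i,j]$ with at most $r+1$ vertices. For $d=\mathrm{Inv}$, set $D(0,\cdot,\cdot):=0$ and
$$D(j,r',k'):=\max\big(D(i-1,r'-r'',k'-k'')+B_{[1,i-1],[i,j]}(r'',k'')\big),$$
where the maximum ranges over these intervals and over $r''\in[0,r']$ and $k''\in[0,k']$. Then $D(n,r,k)$ is the optimum. For $d=\mathrm{InvWin}$, drop the second argument of $D$ and use $r''=r$ in every interval. Both computations take polynomial time.

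*Algorithm.* It remains to give a procedure $\mathrm{Solve}(Z,W,\rho)$, for $|W|\le r+1$ and $\rho\le r$, that returns $B_{Z,W}(r',k')$ for all $r'\le\rho$ and $k'\le k$.

If $\rho=0$ or $W=\emptyset$, the ordering is fixed, and a knapsack-type dynamic program over the weights takes polynomial time. Otherwise, we try every $v\in W$ and every split of $W\setminus\{v\}$ into sets $X$ and $Y$ such that
$$a:=|\{(y,x)\in Y\times X:y<x\}|\le\rho .$$
With $\rho':=\lfloor(\rho-a)/2\rfloor$, we call $\mathrm{Solve}(Z,X,\rho')$ and $\mathrm{Solve}(Z\cup X\cup\{v\},Y,\rho')$.

We combine every pair of returned entries with every triple of $v$ whose parent set lies in $Z\cup X$. The combined ordering lists $X$, then $v$, then $Y$. Its number of inverted pairs is the sum of the numbers within $X$ and within $Y$, plus
$$a+|\{x\in X:x>v\}|+|\{y\in Y:y<v\}|,$$
which depends only on the split. For each $(r',k')$, we keep the best combination within these budgets.

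*Correctness.* Every combination satisfies the conditions defining $B_{Z,W}$. Conversely, consider an optimal ordering of $W$ for some $(r',k')$ with $r'\le\rho$. Let $L_i$ be the number of inverted pairs among its first $i$ vertices, and let $R_i$ be the number among the remaining vertices.

Choose the least $i\ge1$ with $L_i\ge R_i$. It exists since $R_{|W|}=0$. We have $L_{i-1}\le R_{i-1}$, by minimality or because $L_0=0$. Let $v$ be the $i$th vertex, and let $X$ and $Y$ be the vertices before and after it. The $a$ inverted pairs between $X$ and $Y$ are counted by none of $L_{i-1},R_{i-1},L_i,R_i$. Therefore
$$2L_{i-1}+a\le L_{i-1}+R_{i-1}+a\le\rho\qquad\text{and}\qquad 2R_i+a\le L_i+R_i+a\le\rho .$$
So $X$ and $Y$ each contain at most $\rho'$ inverted pairs. By induction, this split yields an optimal combination.

*Running Time.* Apply Lemma 3(a) to the ordered set $W\setminus\{v\}$. For fixed $v$, $|X|$, and $a$, there are at most $p(a)$ splits. They can be listed in $p(a)\cdot\mathrm{poly}(|I|)$ time and polynomial space by running through the partitions of $a$ in lexicographic order. The maximum number $Q(\rho)$ of calls thus satisfies $Q(0)=1$ and
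$$Q(\rho)\le1+2(r+1)^2\sum_{a=0}^{\rho}e^{c\sqrt a}\,Q(\lfloor(\rho-a)/2\rfloor).$$
Since $\sqrt a+\sqrt{\rho-a}\le\sqrt{2\rho}$, induction on $j$ gives
$$Q(\rho)\le\big(3(r+1)^3\big)^j\,e^{c\sqrt{2\rho}}\qquad\text{for all }\rho<2^j .$$
As $e^{c\sqrt2}<37.7$, we obtain $Q(r)=O(38^{\sqrt r})$. The work per call is polynomial if each combination step is charged to the two calls it combines. The recursion has depth $O(\log(r+2))$, and each level uses polynomial space. ∎

## 6 Limits of Faster Local Search

All instances in this section have $k=0$ and only zero weights. Each of them is of one of two kinds:

- some selection of score at least $t$ respects an ordering within $r$ inversions of $\tau$, or
- no selection of score at least $t$ respects any ordering.

By Lemma 2, the lower bounds thus hold for every $d\in\{\mathrm{Inv},\mathrm{InvWin},\mathrm{Load}\}$. They even hold for *permissive* algorithms [11], which may return a network outside the neighborhood if it is at least as good as every network inside.

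### 6.1 Scores Given by an Oracle

A *query* $(v,S)$ with $S\subseteq N\setminus\{v\}$ returns a best parent set of $v$ inside $S$, together with its score. For $k=0$, the algorithm of Theorem 4 needs no other access to the scores, and it makes at most $(2r+1)\,n\,e^{c\sqrt r}$ queries.

**Theorem 6.** Every algorithm that decides $d$-Local W-BNSL with error probability at most $1/3$, and that accesses the scores only through queries, makes $\Omega(e^{c\sqrt r}/r)$ queries in expectation on some instance with radius $r$ and at most $2r+1$ vertices.

*Proof.* Let $h$ be the largest integer with $h+2\sqrt h\le r$. Then $\sqrt h=\sqrt r-O(1)$. The vertex set is $[1,2h]\cup\{z\}$, and we set
$$\tau:=(1,\dots,h,z,h+1,\dots,2h),\qquad t:=4h+1 .$$
In the instance $I_0$, every set $P\subseteq[1,2h]$ is a parent set of $z$ with score $2|P|$. Every other vertex has the parent set $\emptyset$ with score 0 and the parent set $\{z\}$ with score 2. If $S$ is the set of predecessors of $z$ in an ordering, then the best score for this ordering is $2|S|+2(2h-|S|)=4h$. Thus $I_0$ is a no-instance.

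Let $H\subseteq[1,2h]$ have size $h$ and crossing number $h$ within $[1,2h]$. By Lemma 3(a), there are $p(h)$ such sets. Obtain $I_H$ from $I_0$ by raising the score of the parent set $H$ of $z$ by one. Consider the ordering that lists $H$ increasingly, then $z$, and then the remaining vertices increasingly. It admits score $t$. Let
$$x:=|H\cap[h+1,2h]|=|[1,h]\setminus H| .$$
Then $x^2\le\mathrm{cr}(H)=h$, and the ordering has $h+2x\le r$ inverted pairs. Thus $I_H$ is a yes-instance.

In both instances, the unique best parent set of $z$ inside $S$ is $S$ itself. Hence $(z,H)$ is the only query that distinguishes $I_H$ from $I_0$. The acceptance probabilities differ by at least $1/3$, so on $I_0$ the algorithm asks this query with probability at least $1/3$. Summing over $H$, it makes at least $p(h)/3$ queries in expectation. The claim follows from (1). ∎

### 6.2 Scores Given Explicitly

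The lists in the previous proof are exponentially long, so Theorem 6 does not bound running times that are measured in $|I|$. To obtain such bounds, we reduce from the following problem.

> **Table Maximization**
> **Input:** $m$ Boolean variables, $g$ tables, and $t\in\mathbb N_0$. A table is a list of rows $(T,s)$, where $T$ is a partial assignment and $s\in\mathbb N_0$.
> **Question:** Is there an assignment $\alpha$ with $\sum_{i=1}^g\mathrm{val}_i(\alpha)\ge t$?

Here $\mathrm{val}_i(\alpha)$ is the largest $s$ among the rows $(T,s)$ of table $i$ such that $\alpha$ extends $T$. It is 0 if there is no such row. The *width* of an instance is the maximum number of variables fixed by a row.

We will encode an assignment as the set of predecessors of one vertex. Groups of variables are represented by subsets of fixed size, a familiar device in tight reductions from satisfiability [5]. The new difficulty is that all $2^m$ encodings must have a crossing number close to the minimum permitted by Lemma 3(b), while each variable remains readable from a few vertices.

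For $b\ge2$ and $\ell\ge1$, split $U:=[1,b\ell]$ into consecutive *blocks* $U_1,\dots,U_\ell$ of size $b$. A *profile* is a vector $\beta\in[0,b]^\ell$. A set $S\subseteq U$ has profile $\beta$ if $|S\cap U_j|=\beta_j$ for all $j$. Define
$$\mathrm{cap}(\beta):=\sum_{j=1}^{\ell}\Big\lfloor\log\binom b{\beta_j}\Big\rfloor,\qquad \mathrm{cost}(\beta):=\sum_{1\le i\le j\le\ell}(b-\beta_i)\beta_j .$$
Let $S$ have profile $\beta$. Pairs from different blocks contribute to $\mathrm{cr}(S)$ exactly the terms with $i<j$. Pairs within block $j$ contribute at most $(b-\beta_j)\beta_j\le b^2$. Hence
$$\mathrm{cost}(\beta)-\ell b^2\le\mathrm{cr}(S)\le\mathrm{cost}(\beta).\tag{2}$$

The next lemma shows that a single profile with small blocks already attains the constant $c$.

**Lemma 7.** Let $a:=\lceil\log^2m\rceil$, $b:=a^3$, and $\ell:=2\lceil m/a^2\rceil$. For all sufficiently large $m$, one can compute in $2^{o(m)}$ time a profile $\beta$ with
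$$\mathrm{cap}(\beta)\ge m\qquad\text{and}\qquad\mathrm{cost}(\beta)\le(1+o(1))\Big(\frac{m\ln2}{c}\Big)^2 .$$

*Proof.* There are $(b+1)^\ell=2^{O(m/\log m)}$ profiles. We can try them all and keep a cheapest one with $\mathrm{cap}(\beta)\ge m$. It therefore suffices to prove existence.

Let $\gamma:=(\log m)^{-1/2}$ and $\rho:=\lceil((1+\gamma)m\ln2/c)^2\rceil$. By (1),
$$\log p(\rho)\ge(1+\gamma)m-O(\log m).$$
Let $h:=b\ell/2$, so that $h\ge am$. Given a partition of $\rho$, delete all parts larger than $h$, pass to the conjugate partition, and again delete all parts larger than $h$. The result has sum at most $\rho$ and consists of at most $h$ parts of size at most $h$.

Each of the two deletions removes at most $\rho/h=O(m/\log^2m)$ parts. The original partition is determined by the result and the two lists of deleted parts. So every result has at most $(\rho+1)^{2\rho/h}=2^{O(m/\log m)}$ preimages. By Lemma 3(a) with $n=2h$ and $i=h$, at least
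$$2^{(1+\gamma)m-O(m/\log m)}$$
subsets of $U=[1,2h]$ have crossing number at most $\rho$.

Dividing by the number of profiles only changes the constant in the $O$-term. Thus some profile $\beta$ is shared by $2^{(1+\gamma)m-O(m/\log m)}$ of these sets. The total number of sets with profile $\beta$ is $\prod_j\binom b{\beta_j}$, and rounding loses less than one per block. Hence, for large $m$,
$$\mathrm{cap}(\beta)\ge(1+\gamma)m-O(m/\log m)-\ell\ge m .$$
Finally, (2) gives $\mathrm{cost}(\beta)\le\rho+\ell b^2=\rho+O(m\log^8m)$. ∎

We next turn a profile into a local search instance.

**Lemma 8.** Let $J$ be an instance of Table Maximization with $m$ variables, $g$ tables, and width $w$. Let $\beta\in[0,b]^\ell$ satisfy $\mathrm{cap}(\beta)\ge m$. In time polynomial in $|J|$, $\ell$, $2^b$, and $2^{(b-2)w}$, one can construct an equivalent instance of $d$-Local W-BNSL with $k=0$ and
$$r=\mathrm{cost}(\beta)+b\ell(\ell+g+1).$$

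*Proof.* *Construction.* Split the variables into possibly empty groups $X_1,\dots,X_\ell$ with $|X_j|\le\lfloor\log\binom b{\beta_j}\rfloor$. Fix an injection $\varphi_j$ from the assignments of $X_j$ to the $\beta_j$-element subsets of $U_j$. We call its images the *codewords* of block $j$.

The vertex set consists of $U$, guards $y_1,\dots,y_\ell$, table vertices $x_1,\dots,x_g$, and a vertex $z$. Let
$$\tau:=(y_1,\dots,y_\ell,\ x_1,\dots,x_g,\ z,\ 1,\dots,b\ell).$$
Let $M$ be one more than the sum of all row values of $J$, and let $M':=(|U|+1)M$. Every vertex has the empty parent set with score 0. We add the following parent sets.

1. The vertex $z$ has the set of all guards and table vertices, with score $M'$.
2. The guard $y_j$ has every codeword of block $j$, with score $M'$.
3. Every vertex of $U$ has $\{z\}$, with score $M$.
4. Let $(T,s)$ be a row of table $i$, and let $K$ be the set of indices $j$ such that $T$ fixes a variable of $X_j$. For every assignment $\alpha'$ of $\bigcup_{j\in K}X_j$ that extends $T$, the vertex $x_i$ has the parent set $\bigcup_{j\in K}\varphi_j(\alpha'|_{X_j})$, with score $s$.

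If a vertex receives the same parent set more than once, we keep the largest score. With $\|\beta\|:=\sum_j\beta_j$, the target score is
$$t':=(\ell+1)M'+(|U|-\|\beta\|)M+t .$$

Since $\binom b{\beta_j}\le2^{b-1}$, every group has at most $b-1$ variables. A row touches at most $w$ groups and fixes a variable in each of them. It therefore produces at most $2^{(b-2)w}$ parent sets, which gives the time bound.

*Correctness.* $(\Rightarrow)$ Let $\alpha$ satisfy $\sum_i\mathrm{val}_i(\alpha)\ge t$, and let $S:=\bigcup_j\varphi_j(\alpha|_{X_j})$. Move $S$ to the front of $\tau$, keeping the order within $S$ and within its complement. The new ordering has $\mathrm{cr}(S)+|S|(\ell+g+1)$ inverted pairs, where the crossing number is taken within $U$. By (2), this is at most $r$.

In this ordering, $z$ and all guards can obtain $M'$, every vertex of $U\setminus S$ can obtain $M$, and $x_i$ can obtain at least $\mathrm{val}_i(\alpha)$. The total is at least $t'$.

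$(\Leftarrow)$ Let a selection of score at least $t'$ respect an arbitrary ordering. The vertices of $U$ and the table vertices together contribute less than $|U|M+M=M'$. Hence $z$ and all guards obtain $M'$. In particular, all guards and table vertices precede $z$.

Let $S$ be the set of vertices of $U$ that precede $z$. Because of the guards, $S$ contains a codeword of every block. The vertices of $S$ have score 0. If $|S|>\|\beta\|$, the total score would be less than
$$(\ell+1)M'+(|U|-\|\beta\|-1)M+M\le t' .$$
So $|S|=\|\beta\|$, and there is an assignment $\alpha$ with $S\cap U_j=\varphi_j(\alpha|_{X_j})$ for all $j$. It also follows that the table vertices contribute at least $t$.

Suppose that $x_i$ obtains a score $s>0$. Its parent set stems from a row $(T,s)$ and an assignment $\alpha'$ as in item 4, and it is contained in $S$. All codewords of a block have the same size, and $\varphi_j$ is injective. Thus $\alpha'$ agrees with $\alpha$ on $X_j$ for every $j\in K$. Consequently, $\alpha$ extends $T$, and $s\le\mathrm{val}_i(\alpha)$. Summing over $i$ gives $\sum_i\mathrm{val}_i(\alpha)\ge t$. ∎

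**Theorem 9.** Let $1<C<e^c$ and $\delta:=(\ln C)/c<1$. Suppose that $d$-Local W-BNSL with $k=0$ can be decided in $C^{\sqrt r}\cdot\mathrm{poly}(|I|)$ time. Then the following problems can be solved in $2^{(\delta+o(1))m}\cdot\mathrm{poly}(|\Phi|)$ time for formulas $\Phi$ with $m$ variables:

(a) Max-$q$-SAT, for every fixed $q$;

(b) satisfiability of CNF formulas with at most $m^2/\log^{15}m$ clauses of arbitrary width.

*Proof.* Consider an instance $J$ of Table Maximization with $g,w\le m/\log^7m$. Apply Lemma 8 with the profile from Lemma 7. We have $b=O(\log^6m)$, so $bw=o(m)$. The new instance is therefore built in $2^{o(m)}\cdot\mathrm{poly}(|J|)$ time.

Moreover, $b\ell=O(m\log^2m)$ and $\ell+g+1=O(m/\log^4m)$. Hence
$$r=\mathrm{cost}(\beta)+O(m^2/\log^2m)\le(1+o(1))\Big(\frac{m\ln2}{c}\Big)^2 ,$$
and so $C^{\sqrt r}\le2^{(\delta+o(1))m}$. Thus $J$ is decided in $2^{(\delta+o(1))m}\cdot\mathrm{poly}(|J|)$ time. It remains to express both problems, for large $m$, by such instances of size $2^{o(m)}\cdot\mathrm{poly}(|\Phi|)$.

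(a) Split the variables into $u:=\lceil\log^8m\rceil$ classes of size at most $\lceil m/u\rceil$. Create one table for each $q$-tuple of classes. Assign every clause to one tuple whose classes contain all its variables. The rows of a table are all assignments of the variables in its classes, and the value of a row is the number of assigned clauses it satisfies. Then $\sum_i\mathrm{val}_i(\alpha)$ is the number of clauses satisfied by $\alpha$. We have $g=u^q$ and $w=O(m/\log^8m)$, and each table has at most $2^w$ rows. Trying all thresholds $t$ gives the optimum.

(b) Split the clauses into $g=O(m/\log^8m)$ batches of at most $w:=\lfloor m/\log^7m\rfloor$ clauses. The table of a batch has one row of value 1 for every consistent way to pick one literal from each of its clauses. The row makes the picked literals true. Each table has at most $(2m)^w=2^{o(m)}$ rows, and $\Phi$ is satisfiable if and only if the value $t=g$ can be reached. ∎

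In particular, Theorem 9 applies to $C=13$, whereas Theorem 4 achieves $C=13.002$. The reduction is deterministic, so the statement also holds for randomized algorithms.

If only the order of the exponent is of interest, the assumption FPT ≠ W[1] suffices. The proof is the standard argument that encodes $q$ vertices by $q\log|V|$ bits [6].

**Theorem 10.** Let $\psi:\mathbb N\to\mathbb N$ be positive, computable, nondecreasing, and unbounded. Unless FPT = W[1], $d$-Local W-BNSL with $k=0$ cannot be decided in $2^{\sqrt r/\psi(r)}\cdot\mathrm{poly}(|I|)$ time.

*Proof.* Let $(G,q)$ be an instance of Clique with $q\ge2$. Name the vertices of $G$ by bit strings of length $\lambda:=\lceil\log|V(G)|\rceil$. If $\min(\lambda,\psi(\lambda))<q$, then $|V(G)|$ is bounded by a computable function of $q$, and we use brute force.

Otherwise, take $m:=q\lambda$ variables, viewed as $q$ strings of length $\lambda$. For each pair of strings, create a table with one row of value 1 for every ordered pair of adjacent vertices. The value $t=\binom q2$ can be reached if and only if $G$ has a clique of size $q$. Note that $g=\binom q2\le m$.

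Apply Lemma 8 with $b=2$, $\ell=m$, and $\beta=(1,\dots,1)$. This takes polynomial time and gives $\lambda\le r=O(m^2)$. Hence
$$\sqrt r/\psi(r)=O(q\lambda/\psi(\lambda))=O(\lambda).$$
An algorithm with the stated running time would thus decide $(G,q)$ in polynomial time of degree independent of $q$. This places Clique in FPT. ∎

## 7 Conclusion

We showed that the inversions and inversion-window neighborhoods of radius $r$ can be searched deterministically in $e^{\pi\sqrt{2r/3}}\cdot\mathrm{poly}(|I|)$ time, which answers the question of Grüttemeier, Komusiewicz, and Morawietz [12]. The constant in the exponent is optimal in the query model. For explicitly listed scores, it is optimal unless both problems in Theorem 9 admit exponentially faster algorithms.

Several questions remain. First, our lower bounds use parent sets whose size grows with $r$. Is a smaller base, or even $2^{o(\sqrt r)}\cdot\mathrm{poly}(|I|)$ time, possible when all parent sets have constant size? Second, in polynomial space there is a gap between the bases $e^c$ and $e^{c\sqrt2}$. Finally, we have not evaluated the algorithms experimentally. The load neighborhood contains the other two and needs no inversion counter, so it seems the most natural one to test in a hill-climbing algorithm.
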